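# Annotation Studies with Arbitrary Annotator Allocation: Valid Inference and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When annotators are reused, Gaussian inference for prediction-assisted corpus averages has relied on the conditional measurement variance converging to a constant. This property depends on how sampled documents are allocated to annotators, and it can fail. We determine the cost of dropping it. We assume Poisson sampling, balanced spending, bounded responses, workloads and depths, at least two labels per sampled document, and nondegenerate pair-specific noise. The allocation may be any function of the sample. For every such rule and every $1\le d\le\bar B^{1/8}$, where $\bar B$ is the expected label budget, we construct at most $d$ covariates from the design alone. The regression-adjusted interval is never longer than the unadjusted one, and its coverage error is $O(\sqrt{\log\bar B/d})$ uniformly over response populations. This rate is sharp. When all documents have the same inclusion probability, at most one half, and receive two labels if sampled, some rule forces a worst-case error of order $\min\{1,\sqrt{\log\bar B/d}\}$ on every choice of $d$ covariates. Under the same sampling plan, no interval that ignores the rule can be valid for all rules unless it is sometimes longer than the standard interval by a constant factor.

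# 1 Introduction

A common way to measure a feature of a large corpus is to score every document by machine and correct the scores with human ratings of a sample (Angelopoulos et al., 2023; Egami et al., 2024; Zrnic and Candès, 2024). For subjective features such as tone or toxicity, Jiang (2026) defines the target through a reference population of annotators and develops inference that allows one person to rate several documents. The estimation error then has two parts, one from sampling documents and one from annotator responses. The variance of the second part depends on which documents are given to the same person.

Jiang's limit theorem requires this random variance to converge to a constant. The paper verifies the condition for uniformly random allocation and leaves other mechanisms to be checked individually. It also shows, in an example with fixed-size sampling, that the condition cannot simply be deleted. If the allocation responds to the composition of the sample, the measurement variance can depend on the sampling error, and even the correctly studentized estimator is not asymptotically standard normal. Yet researchers have good reasons to look at a sample before dividing it among annotators. They may cluster it by topic, balance reading time, or choose between batching schemes. We ask how far valid inference can be extended to such rules when nothing is assumed about their form.

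Our first result is that it extends to every rule with bounded workloads, provided the researcher knows the rule. Under the regularity conditions of Section 2, adjusting for $d\le\bar B^{1/8}$ suitably chosen covariates leaves a coverage error of order at most $\sqrt{\log\bar B/d}$, where $\bar B$ is the expected number of labels. The covariates depend only on the sampling plan and the rule. They can be fixed before sampling and used for every target. The adjusted interval is never longer than the original one, and no variance needs to converge.

That so few covariates suffice may be unexpected, since an allocation can encode about $\bar B\log\bar B$ bits about the sample. The explanation is that the measurement variance is an average over annotators. It can be approximated by inspecting the documents of a few randomly chosen annotators, and each inspection reveals only $O(\log\bar B)$ bits about the rest of the sample. So little information can be appreciably related to the sampling error in only $O(\log\bar B)$ directions. Our covariates span those directions.

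Two lower bounds show how far this can be taken. Both use equal inclusion probabilities of at most one half, two labels per sampled document, and workloads of at most two. The first constructs a rule for which every choice of $d\le\bar B^{1/8}$ covariates has worst-case coverage error of order at least $\min\{1,\sqrt{\log\bar B/d}\}$. In this range, regression adjustment can therefore repair every rule if and only if $d/\log\bar B\to\infty$. The second applies to arbitrary point estimators. A researcher who sees the sample, the assignment and the labels, but does not know the rule, cannot obtain uniformly valid intervals of the standard length.

The closest earlier result is Jiang (2026), whose model, unadjusted estimator and variance estimator we use. Limit theorems for related two-stage problems likewise assume that a conditional variance stabilizes (Chen and Rao, 2007) or restrict how units are grouped (Bai et al., 2022). The failure that arises otherwise resembles the size distortion from data-dependent second-stage sample sizes in Proschan and Hunsberger (1995). Our adjustment is the optimal regression estimator of survey sampling (Montanari, 1987). What is new is the choice of covariates and its use for validity rather than precision.

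The proof draws on several ideas from outside this literature. That limited information can bias only a few linear statistics is the content of Chang's lemma (Chang, 2002; Impagliazzo et al., 2014). See Carenini and Franchi (2026) for a recent strengthening and Eldan (2018) for related decompositions of measures. We need approximate independence, which is more than small bias, and we obtain it by revealing the sample in random order, as in the area theorem of coding theory (Ashikhmin et al., 2004). Bounding dependence by information, and information by subsampling, comes from adaptive data analysis (Russo and Zou, 2020; Blanc, 2023). The sharp rate uses an antithetic multilevel expansion (Giles, 2015).

Section 2 sets out the model and Section 3 the estimators. Section 4 constructs the covariates and establishes valid inference. Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendices.

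# 2 Model

## 2.1 Sampling plans and allocation rules

The corpus consists of $J$ fixed documents. A *sampling plan* gives each document an inclusion probability $\pi_j\in(0,1]$ and a number $m_j$ of labels to be collected if it is sampled. Write
$$
\bar B:=\sum_j\pi_jm_j,\qquad \lambda_j:=\frac{J\pi_jm_j}{\bar B},\qquad L:=\log\bar B,
$$
and assume $\bar B\ge3$. Fix constants $C_0\ge3$ and $K\ge2$.

**(D1) Sampling plan.** The inclusion indicators $I_j\sim\mathrm{Bernoulli}(\pi_j)$ are independent. For every $j$, $2\le m_j\le C_0$ and $\lambda_j\ge1/C_0$.

Let $\mathcal S:=\{j:I_j=1\}$ and $N:=|\mathcal S|$. We call the set $\mathcal J_i$ of documents given to annotator $i$ a *bundle*.

**(D2) Allocation rule.** The rule is any map, possibly randomized, from $\mathcal S$ to a list of nonempty bundles $\mathcal J_1,\dots,\mathcal J_n\subseteq\mathcal S$. Each bundle has at most $K$ documents, and each $j\in\mathcal S$ lies in exactly $m_j$ bundles. The sample and the bundles are independent of annotator types and response shocks.

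The rule may use any fixed features of the documents in any way. Let $\mathcal G$ be the sigma-field generated by the sample and the bundles.

## 2.2 Responses and the target

Annotator $i$ would give document $j$ the response $Y^*_{ij}$, whose mean is $\mu_j$. Given fixed weights $a_j$ and fixed machine predictions $g_j$, the target is $\Phi:=J^{-1}\sum_ja_j\mu_j$.

**(M1) Responses.** $Y_{ij}^*=f_j(\theta_i,\varepsilon_{ij})$, where the types $\theta_i$ are i.i.d., the shocks $\varepsilon_{ij}$ are i.i.d., and the two collections are independent. Moreover, $|Y^*_{ij}|,|a_j|,|g_j|\le C_0$.

**(M2) Pair-specific variation.** $J^{-1}\sum_j a_j^2\,\mathbb E[\operatorname{Var}(Y^*_{ij}\mid\theta_i)]/\lambda_j\ge1/C_0$.

A *population* is a choice of responses, weights and predictions satisfying **(M1)**–**(M2)**. Condition **(M2)** keeps the measurement variance away from zero under every rule. The covariance between one annotator's responses to different documents is otherwise unrestricted.

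Throughout, $\Psi$ is the standard normal distribution function, $\alpha\in(0,1)$ is fixed, and $z:=\Psi^{-1}(1-\alpha/2)$. Positive constants $c,C$ may change from line to line. They depend only on $C_0$, $K$, and the fixed $\alpha$ or evaluation point $t$.

# 3 Estimation

## 3.1 The unadjusted estimator

Let $\bar Y_j$ be the average label of a sampled document, and set $\gamma_j:=a_jm_j/\lambda_j$. The prediction-assisted estimator is
$$
\widehat\Phi:=\frac1J\sum_ja_jg_j+\frac1{\bar B}\sum_{j\in\mathcal S}\gamma_j(\bar Y_j-g_j).
$$
For vectors indexed by the documents with $\pi_j<1$, define
$$
Z(u):=\frac1{\sqrt{\bar B}}\sum_ju_j(I_j-\pi_j),\qquad
\langle u,u'\rangle:=\frac1{\bar B}\sum_jw_ju_ju_j',\qquad w_j:=\pi_j(1-\pi_j).
$$
Then $\operatorname{Var}Z(u)=\|u\|^2\le\max_ju_j^2$. With $y_j:=\gamma_j(\mu_j-g_j)$,
$$
\sqrt{\bar B}(\widehat\Phi-\Phi)=Z(y)+M,\qquad
M:=\frac1{\sqrt{\bar B}}\sum_i\sum_{j\in\mathcal J_i}\frac{a_j}{\lambda_j}(Y^*_{ij}-\mu_j).
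$$
Given $\mathcal G$, the annotator contributions to $M$ are independent, centered and bounded by $C/\sqrt{\bar B}$. The conditional measurement variance is
$$
V:=\operatorname{Var}(M\mid\mathcal G)=\frac1{\bar B}\sum_i\omega(\mathcal J_i),\qquad
\omega(A):=\operatorname{Var}\Big(\sum_{j\in A}\frac{a_j}{\lambda_j}Y^*_{1j}\Big)\le C. \tag{3.1}
$$

Let $\widehat v$ be the leave-out variance estimator of Jiang (2026, equation (4.17)). We use it only through the bound
$$
\mathbb E\big(\widehat v-\|y\|^2-V\big)^2\le C/\bar B, \tag{3.2}
$$
which holds under **(D1)**, **(D2)** and **(M1)**. It combines (D.4), (D.8) and the last display in the proof of Proposition 4 of that paper, none of which uses uniform allocation. The *standard interval* is $\widehat\Phi\pm z(\widehat v^+/\bar B)^{1/2}$, where $\widehat v^+:=\max\{\widehat v,1/\bar B\}$.

## 3.2 Regression adjustment

A choice of covariates is a nonrandom subspace $U$, with orthonormal basis $x^1,x^2,\dots$ and orthogonal projection $P$. Its *leverage* is $\max_j\sum_l(x_j^l)^2$. The imbalances $Z(x^l)$ are observed, and $\beta_l:=\langle x^l,y\rangle$ is estimated by
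$$
\widehat\beta_l:=\frac1{\bar B}\sum_{j\in\mathcal S}(1-\pi_j)x_j^l\gamma_j(\bar Y_j-g_j).
$$
Define
$$
\widehat\Phi_U:=\widehat\Phi-\frac1{\sqrt{\bar B}}\sum_l\widehat\beta_lZ(x^l),\qquad
\widehat v_U:=\max\{\widehat v-|\widehat\beta|^2,\,1/\bar B\},\qquad
\mathsf t_U:=\frac{\sqrt{\bar B}(\widehat\Phi_U-\Phi)}{\sqrt{\widehat v_U}} .
$$
The *adjusted interval* is $\widehat\Phi_U\pm z(\widehat v_U/\bar B)^{1/2}$. Since $\widehat v_U\le\widehat v^+$, it is never longer than the standard interval.

# 4 Valid inference under any known rule

Adjustment replaces the sampling error $Z(y)$ by $Z(y-Py)$. We want to choose $U$ so that this residual is nearly independent of $V$, whatever the unknown $y$ and $\omega$ may be.

## 4.1 What a few bundles reveal

Put $n_0:=\lceil2\bar B\rceil$ and set $\mathcal J_i:=\varnothing$ for $i>n$. Draw indices uniformly with replacement from $\{1,\dots,n_0\}$, and let $A_1,A_2,\dots$ be the corresponding bundles. Write $T_q:=(A_1,\dots,A_q)$, and let $[T_q]$ be the union of these bundles.

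Independently, draw i.i.d. uniform variables $\eta_0,\eta_1,\dots,\eta_J$ and put $R:=\{j\ge1:\eta_j<\eta_0\}$. Define
$$
b_j^q:=\Pr\big(I_j=1\mid T_q,\,R,\,I_{R\setminus\{j\}}\big)-\pi_j,\qquad
k_j^q:=\mathrm{kl}(\pi_j+b_j^q,\pi_j)\,\mathbf 1\{j\notin[T_q]\},
$$
where $\mathrm{kl}$ is the relative entropy between two Bernoulli laws. Thus $b_j^q$ is the change in document $j$'s inclusion probability after seeing $q$ bundles and a random share of the other inclusion indicators. The next lemma shows that these changes are small in total, whatever the rule and the corpus size.

**Lemma 1** (Information in $q$ bundles). *Under **(D1)**–**(D2)**, $\sum_j\mathbb Ek_j^q\le CqL$ for $1\le q\le\bar B$.*

## 4.2 The covariates

Fix an integer $1\le d\le\bar B^{1/8}$. Let $Q$ be the power of two in $[\sqrt d,2\sqrt d)$, and let $\mathcal Q:=\{1,2,4,\dots,Q\}$. Put $\iota_j:=\sum_{q\in\mathcal Q}\mathbb Ek_j^q$. Call document $j$ *heavy* if $\iota_j>w_j/\sqrt{\bar B}$ and *light* otherwise. Define the random vectors $\xi^q$ and the operator $\Gamma$ by
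$$
\xi_j^q:=\frac{\sqrt{\bar B}\,b_j^q}{w_j}\,\mathbf 1\{j\text{ light},\ j\notin[T_q],\ |b_j^q|\le w_j\},\qquad
\Gamma u:=\sum_{q\in\mathcal Q}q^{-3/2}\,\mathbb E\big[\langle u,\xi^q\rangle\xi^q\big].
$$
The operator is self-adjoint and positive semidefinite. Let $U^\star$ be spanned by its eigenvectors with eigenvalue greater than $\max\{1,\operatorname{tr}\Gamma\}/d$, so that $\dim U^\star\le d$.

The covariates are therefore leading principal components of the changes in inclusion probabilities. The truncation in $\xi^q$ serves to control their leverage. Neither responses, predictions nor target weights enter the construction.

## 4.3 Gaussian approximation

**Theorem 1** (Inference under arbitrary allocation). *Fix any plan and rule satisfying **(D1)**–**(D2)**, and let $1\le d\le\bar B^{1/8}$. The subspace $U^\star$ has leverage at most $4d\sqrt{\bar B}$. For each $t\in\mathbb R$ and every population,*
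$$
\big|\Pr(\mathsf t_{U^\star}\le t)-\Psi(t)\big|\le C\sqrt{\frac{\log\bar B}{d}} .
$$
*A bound of the same form holds for the coverage error of the adjusted interval.*

**Corollary 1** (No variance stabilization). *Consider any sequence of corpora, plans, rules and populations with $C_0$ and $K$ fixed and $\bar B\to\infty$. If $d/\log\bar B\to\infty$ and $d\le\bar B^{1/8}$, then $\mathsf t_{U^\star}\Rightarrow\mathcal N(0,1)$.*

For example, $d=\lceil\log^2\bar B\rceil$ works for every rule. The variance $V$ may remain random in the limit, and the unstudentized estimator may have no limiting distribution. The corollary needs neither the variance limits (R3) and (R4) of Jiang (2026) nor the corpus-moment limits used there to verify (R4).

# 5 Lower bounds

Throughout this section, an *equal-probability plan* has $\pi_j=\pi\le1/2$ and $m_j=2$ for all $j$. The corpus size is otherwise arbitrary.

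## 5.1 The number of covariates

A rule that reacts to a single imbalance is easily repaired by adjusting for that imbalance. A harder rule reacts to many at once. Among roughly $\bar B^2$ possible document pairs, it can find pairs whose features agree unusually well with a whole vector of imbalances. This is the source of the logarithm in the next result.

**Theorem 2** (Sharpness of the rate). *There is $c>0$ such that the following holds for all sufficiently large $\bar B$. For every equal-probability plan and every integer $0\le d\le\bar B^{1/8}$, there is a rule with workloads at most two for which every subspace $U$ of dimension at most $d$ satisfies*
$$
\sup_{\text{populations}}\big|\Pr(|\mathsf t_U|\le z)-(1-\alpha)\big|\ \ge\ c\min\Big\{1,\sqrt{\frac{\log\bar B}{d}}\Big\}.
$$
*The minimum is one when $d=0$. If $U$ has leverage at most $\bar B^{3/4}$, some population has undercoverage of at least this size.*

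The subspace may be chosen with full knowledge of the rule. Combining the two theorems gives the minimax coverage error.

**Corollary 2** (Minimax coverage error). *For equal-probability plans, sufficiently large $\bar B$, and $1\le d\le\bar B^{1/8}$,*
$$
\sup_{\text{rules}}\ \inf_{\dim U\le d}\ \sup_{\text{populations}}\big|\Pr(|\mathsf t_U|\le z)-(1-\alpha)\big|\ \asymp\ \min\Big\{1,\sqrt{\frac{\log\bar B}{d}}\Big\}.
$$
*In particular, the left side vanishes as $\bar B\to\infty$ if and only if $d/\log\bar B\to\infty$.*

## 5.2 Knowledge of the rule

The covariates depend on what the rule would have done with other samples. One might hope that the realized assignment is enough. Call an estimator *rule-blind* if it is a possibly randomized function of the plan, weights, predictions, sample, bundles and observed labels, and the same function is used under every rule.

**Theorem 3** (Rule-blind inference). *There are $\delta>0$ and a value of $C_0$, both depending only on $\alpha$, such that the following holds for all sufficiently large $\bar B$. For every equal-probability plan and every rule-blind estimator $\check\Phi$, some population and some rule with workloads at most two satisfy*
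$$
\Pr\Big(|\check\Phi-\Phi|\le(1+\delta)\,z\sqrt{\widehat v^+/\bar B}\Big)\le1-\alpha-\delta .
$$

Two researchers with identical data can thus be in different positions. The one who knows the rule can report an asymptotically valid interval that is no longer than the standard one. The other must either allow longer intervals or give up validity for some rules.

# 6 Conclusion

Under our assumptions, the choice of allocation rule need not be restricted to obtain Gaussian inference. A known rule can be handled by adjusting for any number of covariates that grows faster than the logarithm of the budget, up to $\bar B^{1/8}$. Logarithmically many do not suffice in the worst case, and ignoring the rule has a first-order cost. This gives a statistical reason to record the allocation procedure along with the realized assignment.

Our results concern scalar weighted means, fixed workload caps, and rules that do not react to responses. The constants are not optimized. The covariates are defined by finite sums under the known design, but we have not shown that they can be computed efficiently for every rule.

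# Appendix

## A Reduction to the design

This section removes the responses from the problem. Fix any subspace $U$ of dimension at most $d\le\bar B^{1/8}$, and put
$$
u:=y-Py,\qquad S:=Z(u),\qquad \sigma^2:=\|u\|^2=\|y\|^2-|\beta|^2\le C .
$$
Let $v_{\min}:=1/(2C_0)$. Fix a smooth map $\phi:[0,\infty)\to[v_{\min}/2,\infty)$ that equals the identity on $[v_{\min},\infty)$, and define
$$
F(s,v):=\Psi\left(\frac{t\sqrt{\sigma^2+\phi(v)}-s}{\sqrt{\phi(v)}}\right).
$$
Each partial derivative of $F$ is bounded uniformly over $s\in\mathbb R$ and $v$ in a bounded interval. If $G$ is standard normal, then $\mathbb EF(\sigma G,v)=\Psi(t)$ for every $v$.

We replace the summands of $S$ one at a time by Gaussian variables with the same variances. Since $\mathbb E|I_j-\pi_j|^3\le w_j$, third-order Taylor expansion gives, uniformly over bounded $v$,
$$
|\mathbb EF(S,v)-\Psi(t)|\le C\max_j|u_j|/\sqrt{\bar B}. \tag{A.1}
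$$

**Lemma 2** (Reduction). *For every plan, rule and population, $|\Pr(\mathsf t_U\le t)-\mathbb EF(S,V)|\le C\bar B^{-3/16}$. The same bound holds for $\Pr(\mathsf t_U<t)$.*

*Proof.* Conditioning each annotator's responses on that annotator's type gives
$$
V\ge\frac1{\bar B}\sum_jI_jm_j\frac{a_j^2}{\lambda_j^2}\,\mathbb E[\operatorname{Var}(Y^*_{1j}\mid\theta_1)].
$$
The right side has mean at least $1/C_0$ by **(M2)** and variance at most $C/\bar B$. Hence $\Pr(V<v_{\min})\le C/\bar B$.

Next,
$$
\widehat\beta_l-\beta_l=\frac1{\bar B}\sum_j(I_j-\pi_j)(1-\pi_j)x_j^ly_j+\frac1{\bar B}\sum_i\sum_{j\in\mathcal J_i}(1-\pi_j)x_j^l\frac{a_j}{\lambda_j}(Y^*_{ij}-\mu_j).
$$
The first term has variance at most $C\|x^l\|^2/\bar B$. Given $\mathcal G$, the second is centered with variance at most $C\bar B^{-2}\sum_jI_j(1-\pi_j)^2(x_j^l)^2$, by Cauchy–Schwarz within bundles. Therefore $\mathbb E|\widehat\beta-\beta|^2\le Cd/\bar B$.

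Since $\mathbb E\sum_lZ(x^l)^2\le d$ and $|\beta|\le C$, this bound and (3.2) give
$$
\mathbb E\Big|\sum_l(\widehat\beta_l-\beta_l)Z(x^l)\Big|+\mathbb E\big|\widehat v_U-\sigma^2-V\big|\le C(d+1)/\sqrt{\bar B}\le C\bar B^{-3/8}.
$$
Thus $\mathsf t_U\le t$ if and only if $M\le t\sqrt{\sigma^2+V}-S+\rho$, for a remainder $\rho$ with $\mathbb E[|\rho|\mathbf 1\{V\ge v_{\min}\}]\le C\bar B^{-3/8}$. By Markov's inequality, $|\rho|\le\bar B^{-3/16}$ and $V\ge v_{\min}$ both hold outside an event of probability $C\bar B^{-3/16}$.

On $\{V\ge v_{\min}\}$, the Berry–Esseen theorem gives
$$
\sup_x\big|\Pr(M\le x\mid\mathcal G)-\Psi(x/\sqrt V)\big|\le C/\sqrt{\bar B}.
$$
Both $S$ and $V$ are $\mathcal G$-measurable. Bracketing $\rho$ by $\pm\bar B^{-3/16}$ proves both claims. □

## B Proofs for valid inference

Write $R_j:=\{j'\ge1:\eta_{j'}<\eta_j\}$. The sets $R_j$ and $R\setminus\{j\}$ have the same distribution, and both are independent of $(I,T_q)$. We use this fact in the next two proofs, where we drop the index $q$.

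### B.1 The information bound

*Proof of Lemma 1.* For a possible value $\tau$ of $T$, let $p(\tau):=\Pr(T=\tau)$ and $\pi(\tau):=\prod_{j\in[\tau]}\pi_j$. The event $T=\tau$ forces $I_j=1$ on $[\tau]$. Given this event, the remaining indicators therefore have density at most $\pi(\tau)/p(\tau)$ with respect to their product law. Their relative entropy is at most the logarithm of this ratio.

Expand this relative entropy by the chain rule, revealing the indicators in the order of the $\eta_j$. Average over the order and over $T$, and replace $R_j$ by $R\setminus\{j\}$ in the $j$th term. With Jensen's inequality, this gives
$$
\sum_j\mathbb Ek_j\le\mathbb E\log\frac{\pi(T)}{p(T)}\le\log\sum_\tau\pi(\tau).
$$
The last sum is the expected number of values $\tau$ with $[\tau]\subseteq\mathcal S$. It is therefore at most $\mathbb E(1+N)^{qK}$.

For any positive integer $r$, $(1+N)^r\le(r\bar B)^re^{(1+N)/\bar B}$. Also $\mathbb Ee^{N/\bar B}\le\exp\{\bar B(e^{1/\bar B}-1)\}\le e^2$. Hence $\sum_j\mathbb Ek_j\le qK\log(qK\bar B)+3\le CqL$. □

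### B.2 Dependence between the sampling error and the bundles

The next lemma controls nonlinear dependence by a linear expression in the $b_j$.

**Lemma 3** (Decoupling). *Let $S=\sum_jc_j(I_j-\pi_j)$, and let $S'$ be a copy of $S$ that is independent of everything else. Suppose $|\partial_s\psi(s,\tau)|$ and $|\partial_s^2\psi(s,\tau)|$ are at most $\Lambda(\tau)$ for all $s$. Then*
$$
|\mathbb E\psi(S,T)-\mathbb E\psi(S',T)|\le\mathbb E\Big[\Lambda(T)\Big\{\Big|\sum_jc_jb_j\Big|+\sum_jc_j^2|b_j|\Big\}\Big].
$$

*Proof.* For fixed $\tau$, regard $\psi(S,\tau)$ as a function of $I$. Let $D_j^\tau$ be its value with $I_j$ set to one minus its value with $I_j$ set to zero. For a fixed set $A$, put $e_j(\tau,A,I_A):=\mathbb E[D_j^\tau\mid I_A]$, computed under the product law. The martingale expansion in the order of the $\eta_j$ is
$$
\psi(S,\tau)-\mathbb E\psi(S,\tau)=\sum_j(I_j-\pi_j)\,e_j(\tau,R_j,I_{R_j}).
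$$
Evaluate at $\tau=T$ and take expectations. In the $j$th term, replace $R_j$ by $R\setminus\{j\}$ and condition on $(T,R,I_{R\setminus\{j\}})$. This gives
$$
\mathbb E\psi(S,T)-\mathbb E\psi(S',T)=\sum_j\mathbb E\big[b_j\,e_j(T,R,I_R)\big].
$$
Here we used $e_j(\tau,R\setminus\{j\},I_{R\setminus\{j\}})=e_j(\tau,R,I_R)$, which holds because $D_j^\tau$ does not depend on $I_j$.

By Taylor's theorem, $|D_j^\tau-c_j\partial_s\psi(S,\tau)|\le\Lambda(\tau)c_j^2$. Thus $e_j(\tau,R,I_R)$ is within $\Lambda(\tau)c_j^2$ of $c_j\,\mathbb E[\partial_s\psi(S,\tau)\mid R,I_R]$. The last conditional expectation does not depend on $j$ and is bounded by $\Lambda(\tau)$ in absolute value. The claim follows. □

### B.3 Proof of the Gaussian approximation

*Proof of Theorem 1.* We use the notation of Appendix A with $U=U^\star$, and set $c_j:=u_j/\sqrt{\bar B}$.

*Properties of the covariates.* Since $p(1-p)\le w_j+|p-\pi_j|$, Taylor's theorem gives $\mathrm{kl}(\pi_j+b,\pi_j)\ge b^2/\{2(w_j+|b|)\}$. For $j\notin[T_q]$, it follows that
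$$
(b_j^q)^2\le4w_jk_j^q\ \ \text{if }|b_j^q|\le w_j,\qquad |b_j^q|\le4k_j^q\ \ \text{otherwise}. \tag{B.1}
$$
By Lemma 1, $\mathbb E\|\xi^q\|^2\le CqL$ and $\sum_j\iota_j\le C\sqrt d\,L$. Hence $\operatorname{tr}\Gamma\le CL\sum_{q\in\mathcal Q}q^{-1/2}\le CL$. Because $u\perp U^\star$,
$$
\mathbb E\langle u,\xi^q\rangle^2\le q^{3/2}\langle u,\Gamma u\rangle\le Cq^{3/2}L/d. \tag{B.2}
$$

Take the $x^l$ to be eigenvectors of $\Gamma$. Their eigenvalues exceed $1/d$, so the spectral expansion of $\Gamma$ and (B.1) give
$$
\frac1d\sum_l(x_j^l)^2\le\sum_{q\in\mathcal Q}q^{-3/2}\,\mathbb E(\xi_j^q)^2\le\frac{4\bar B\iota_j}{w_j}\mathbf 1\{j\text{ light}\}\le4\sqrt{\bar B}.
$$
This proves the leverage bound and shows that the covariates vanish on heavy documents. Consequently,
$$
\max_j|c_j|\le C\sqrt d\,\bar B^{-1/4}\le C,\qquad |c_j|\le C\bar B^{-1/2}\ \text{ for heavy }j. \tag{B.3}
$$

*Decoupling from $q$ bundles.* Fix $q\in\mathcal Q$, and apply Lemma 3 to a function $\psi$ with $\Lambda\le C$. By (B.1) and Cauchy–Schwarz,
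$$
\mathbb E\big[|b_j^q|\mathbf 1\{j\notin[T_q]\}\big]\le2\sqrt{w_j\iota_j}+4\iota_j\le
\begin{cases}6\bar B^{1/4}\iota_j,&j\text{ heavy},\\ 6\bar B^{-1/4}w_j,&j\text{ light}.\end{cases}
$$
The terms of $\sum_jc_jb_j^q$ retained in the definition of $\xi^q$ sum to $\langle u,\xi^q\rangle$. Using (B.3), we bound all other terms in Lemma 3 as follows.

1. The at most $qK$ documents in $[T_q]$ contribute at most $Cq\max_j|c_j|\le Cd\bar B^{-1/4}$.
2. Heavy documents outside $[T_q]$ contribute at most $C\bar B^{-1/4}\sum_j\iota_j\le C\sqrt d\,L\bar B^{-1/4}$.
3. Light documents outside $[T_q]$ with $|b_j^q|>w_j$ contribute at most $C\max_j|c_j|\sum_j\iota_j\le CdL\bar B^{-1/4}$ to the first sum.
4. Light documents outside $[T_q]$ contribute at most $C\bar B^{-1/4}\sum_jc_j^2w_j\le C\bar B^{-1/4}$ to the second sum.

Cauchy–Schwarz and (B.2) now give
$$
|\mathbb E\psi(S,T_q)-\mathbb E\psi(S',T_q)|\le Cq^{3/4}\big(\mathbb E\Lambda(T_q)^2\big)^{1/2}\sqrt{L/d}+CdL\bar B^{-1/4}. \tag{B.4}
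$$

*From bundles to the measurement variance.* Let $V_q$ be the average of $n_0\omega(A_r)/\bar B$ over $r\le q$, and put $V^\circ:=\mathbb E[V_1\mid\mathcal G]$. These variables lie in $[0,C]$. By (3.1), $V^\circ=V$ unless $n>n_0$. Since $n\le\sum_jI_jm_j$, that event has probability at most $C/\bar B$.

Given $\mathcal G$, the variable $V_Q$ has mean $V^\circ$ and variance at most $C/Q$. A second-order expansion in $v$ therefore gives
$$
|\mathbb EF(S,V)-\mathbb EF(S,V_Q)|\le C/\bar B+C/Q\le C/\sqrt d. \tag{B.5}
$$

Set $\psi_1(s,T_1):=F(s,V_1)$. For $q\in\mathcal Q$ with $q\ge2$, let $V_q'$ and $V_q''$ be the averages over the first and second halves of $T_q$, and set
$$
\psi_q(s,T_q):=F(s,V_q)-\tfrac12F(s,V_q')-\tfrac12F(s,V_q'').
$$
Both $(S,V_q')$ and $(S,V_q'')$ are distributed as $(S,V_{q/2})$. The sum $\sum_q\mathbb E\psi_q(S,T_q)$ thus telescopes to $\mathbb EF(S,V_Q)$. The same is true with $S'$ in place of $S$.

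For $q\ge2$, the point $V_q$ is the midpoint of $V_q'$ and $V_q''$, so we may take $\Lambda=C(V_q'-V_q'')^2$. The fourth-moment bound for averages of bounded, conditionally i.i.d. variables gives $\mathbb E\Lambda^2\le C/q^2$. This bound also holds for $\psi_1$ with $\Lambda=C$. Summing (B.4) over the at most $CL$ values of $q$,
$$
|\mathbb EF(S,V_Q)-\mathbb EF(S',V_Q)|\le C\sqrt{L/d}\sum_{q\in\mathcal Q}q^{-1/4}+CdL^2\bar B^{-1/4}\le C\sqrt{L/d}. \tag{B.6}
$$
The last step uses $dL^2\bar B^{-1/4}\le L^2\bar B^{-1/8}\le C\bar B^{-1/16}\le C/\sqrt d$.

Finally, $S'$ is independent of $V_Q$. By (A.1) and (B.3), $|\mathbb EF(S',V_Q)-\Psi(t)|\le C\bar B^{-3/16}$. Combining this with (B.5), (B.6) and Lemma 2 proves the bound for both $\Pr(\mathsf t_{U^\star}\le t)$ and $\Pr(\mathsf t_{U^\star}<t)$. Taking $t=\pm z$ gives the coverage statement. □

Corollary 1 follows immediately.

## C Proofs of the lower bounds

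Under an equal-probability plan, $\bar B=2J\pi\le J$ and $\lambda_j=1$. We take $a_j=1$ and $g_j=0$, so $y_j=2\mu_j$ and $\langle u,u'\rangle=(1-\pi)(2J)^{-1}\sum_ju_ju_j'$. Let
$$
\mathcal E:=\{|4N/\bar B-2|\le\bar B^{-1/4}\}.
$$
Chebyshev's inequality gives $\Pr(\mathcal E^c)\le8\bar B^{-1/2}$. Define
$$
H(s,v,\sigma^2):=\Pr\big(|s+\sqrt v\,G|\le z\sqrt{\sigma^2+v}\big),\qquad G\sim\mathcal N(0,1).
$$
Its partial derivatives of order at most two are bounded for $s\in\mathbb R$, $v\in[1/2,4]$ and $\sigma^2\in[0,3]$. Throughout, $\bar B$ is sufficiently large.

### C.1 The number of covariates

*Proof of Theorem 2.* Put $D:=\max\{d,L\}$, so the claimed bound is $c\sqrt{L/D}$. Note that $\sqrt{L/D}\ge\bar B^{-1/16}$. Let $p$ be the power of two in $[C_1D,2C_1D)$, where $C_1$ is a large constant chosen at the end. Until then, $c$ and $C$ do not depend on $C_1$.

*Populations.* Repeat each row of a $p\times p$ Hadamard matrix $\lfloor J/p\rfloor$ times and pad with zeros. This gives orthogonal vectors $e^1,\dots,e^p\in\{-1,0,1\}^J$ with a common squared norm $\sigma_0^2\in[1/8,1/2]$.

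Let $\chi_j^l\in\{-1,1\}$ be fixed signs, chosen below. With independent Rademacher variables $\theta_i,\varepsilon_{ij},\varepsilon'_{ij}$, define the populations
$$
\mathsf P_l:\ Y^*_{ij}=\tfrac12e_j^l+\chi_j^l\theta_i+\varepsilon_{ij},\qquad\qquad
\mathsf P_l^\circ:\ Y^*_{ij}=\tfrac12e_j^l+\varepsilon'_{ij}+\varepsilon_{ij}.
$$
Both satisfy **(M1)**–**(M2)**, and both have $y=e^l$.

*The rule.* Put $h(s):=-\partial_vH(s,2,\sigma_0^2)$ and $h_l:=h(Z(e^l))$. For sampled documents $j\ne k$, define
$$
W_{jk}:=\sum_{l=1}^ph_l\chi_j^l\chi_k^l .
$$
The rule chooses a matching $\mathfrak M$ of sampled documents with maximum total weight $W$, breaking ties in a fixed order. The matching need not be perfect. Each matched pair is the bundle of two annotators, and each unmatched document is the bundle of two annotators.

By (3.1), the measurement variance is $V_0:=4N/\bar B$ under $\mathsf P_l^\circ$ and $V_0+\Delta_l$ under $\mathsf P_l$, where
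$$
\Delta_l:=\frac4{\bar B}\sum_{\{j,k\}\in\mathfrak M}\chi_j^l\chi_k^l,\qquad |\Delta_l|\le V_0/2 .
$$
On $\mathcal E$, both variances lie in $[1/2,4]$ and $\bar B/4\le N\le\bar B$.

*Two bounds for random signs.* Temporarily draw the $\chi_j^l$ as i.i.d. Rademacher variables, independently of the sample. We claim that
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_lh_l\Delta_l\Big]\ge c\sqrt{pL},\qquad
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_l\Delta_l^2\Big]\le CL. \tag{C.1}
$$

For the first bound, note that $H(0,v,\sigma_0^2)=2\Psi(z\sqrt{1+\sigma_0^2/v})-1$. Hence $h(0)\ge c$, and $h$ is bounded below by a positive constant on a fixed neighborhood of zero. Call $l$ *active* if $Z(e^l)$ lies in that neighborhood. By the Berry–Esseen theorem, each $l$ is active with probability at least some $c'>0$. At least $c'p/2$ indices are therefore active with probability at least $c'/2$, and this event intersects $\mathcal E$ with probability at least $c'/4$. Condition on a sample in the intersection.

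We use the blocking argument of Montgomery-Smith (1990). Let $r:=\lfloor L/5\rfloor$. If $C_1\ge2/c'$, we can partition $\{1,\dots,p\}$ into $r$ blocks, each with at least $cp/r$ active indices. For a given pair of documents, each block's contribution to $W_{jk}$ is a Rademacher sum with variance at least $cp/r$. By the Paley–Zygmund inequality and symmetry, it is at least half its standard deviation with probability at least $3/32$. The blocks are independent, so
$$
\Pr\big(W_{jk}\ge c\sqrt{pL}\big)\ge(3/32)^r\ge1/\bar B\ge1/(4N).
$$

Thin these events independently so that each pair is *marked* with probability exactly $1/(4N)$. The marks of two pairs sharing one document are independent, because the vectors $(\chi_j^l\chi_k^l)_l$ and $(\chi_j^l\chi_{k'}^l)_l$ are independent. Given that a pair is marked, a union bound shows that with probability at least $1/2$ no adjacent pair is marked.

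The marked pairs with no marked neighbor thus form a matching of expected size at least $(N-1)/16$. Since $\sum_lh_l\Delta_l$ is $4/\bar B$ times the maximum matching weight, and that maximum is always nonnegative, the first bound in (C.1) follows.

For the second bound, fix a sample in $\mathcal E$ and any one matching. The sums $X_l:=\sum\chi_j^l\chi_k^l$ over its pairs are independent Rademacher sums with at most $\bar B/2$ terms. Hence $\mathbb E\exp\{X_l^2/(2\bar B)\}\le\sqrt2$. There are at most $N^N\le\bar B^{\bar B}$ matchings, so Jensen's inequality gives
$$
\mathbb E\max_{\text{matchings}}\sum_lX_l^2\le2\bar B\big(\bar BL+p\log\sqrt2\big)\le C\bar B^2L.
$$
This proves (C.1).

*Comparing coverage.* Now fix the signs and any $U$ of dimension at most $d$. Put $S_l:=Z(e^l-Pe^l)$ and $\sigma_l^2:=\sigma_0^2-\|Pe^l\|^2$. By Bessel's inequality, $\sum_l\|Pe^l\|^2\le d$.

Let $\kappa_l$ be the coverage under $\mathsf P_l^\circ$ minus the coverage under $\mathsf P_l$. Lemma 2 gives
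$$
\kappa_l=\mathbb E\Big[\mathbf 1_{\mathcal E}\big\{H(S_l,V_0,\sigma_l^2)-H(S_l,V_0+\Delta_l,\sigma_l^2)\big\}\Big]+O(\bar B^{-3/16}).
$$
By Taylor's theorem, on $\mathcal E$ the expression in braces is at least
$$
h_l\Delta_l-C\Delta_l^2-C|\Delta_l|\big(|Z(Pe^l)|+\|Pe^l\|^2+\bar B^{-1/4}\big).
$$
Let $\zeta:=\sqrt{L/D}\le1$. Apply $2|xx'|\le x^2/\zeta+\zeta x'^2$ to the cross terms, and use $\mathbb EZ(Pe^l)^2=\|Pe^l\|^2\le1$. This gives
$$
\sum_l\kappa_l\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_l\Big(h_l\Delta_l-\frac C\zeta\Delta_l^2\Big)\Big]-C\zeta d-Cp\bar B^{-3/16}.
$$
The expectation on the right does not depend on $U$. By (C.1), we can fix the signs so that it is at least $c\sqrt{pL}-CL/\zeta$. This choice fixes the rule. For every $U$, we then have
$$
\frac1p\sum_l\kappa_l\ge\frac{c\sqrt{pL}-C\sqrt{DL}}p-C\bar B^{-3/16}.
$$
Choose $C_1$ so large that the numerator is at least $(c/2)\sqrt{pL}$. Then some $l$ has $\kappa_l\ge c''\sqrt{L/D}$ for a constant $c''>0$. One of $\mathsf P_l$ and $\mathsf P_l^\circ$ must have coverage error at least half this size.

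If $U$ has leverage at most $\bar B^{3/4}$, the entries of $e^l-Pe^l$ are $O(\bar B^{3/8})$. Under $\mathsf P_l^\circ$, the measurement variance is within $\bar B^{-1/4}$ of $2$ on $\mathcal E$. By Lemma 2 and (A.1), the coverage under $\mathsf P_l^\circ$ is then $1-\alpha+O(\bar B^{-1/8})$. Since $\bar B^{-1/8}=o(\sqrt{L/D})$, the interval undercovers under $\mathsf P_l$ by the stated amount. □

Corollary 2 follows from Theorems 1 and 2 and the fact that coverage error is at most one.

### C.2 Knowledge of the rule

*Proof of Theorem 3.* In this proof, $c$ and $C$ depend only on $\alpha$. We choose $\delta\in(0,1)$, a width $\ell_0$ and a truncation level $R_0\ge4$ below. Terms written $o(1)$ vanish as $\bar B\to\infty$ with these quantities fixed, uniformly over $\check\Phi$ and the plan.

*A prior over populations.* Let $\sqrt{\bar B}\vartheta$ be uniform on $[-\ell_0,\ell_0]$. Let $e_j$, $\theta_i$ and $\varepsilon_{ij}$ be independent standard normal variables, independent of $\vartheta$. Define latent responses
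$$
\widetilde Y_{ij}:=\vartheta+e_j+\theta_i+\varepsilon_{ij},
$$
and let $Y^*_{ij}$ be $\widetilde Y_{ij}$ clipped to $[-R_0,R_0]$.

Each value of $(\vartheta,e)$ defines responses satisfying **(M1)** when $C_0\ge R_0$. With prior probability $1-o(1)$, at least half of the documents have $|\vartheta+e_j|\le2$. Each such document has $\mathbb E\operatorname{Var}(Y^*_{ij}\mid\theta_i)\ge c$. Thus **(M2)** also holds with prior probability $1-o(1)$ when $C_0$ is large enough.

We have $\mu_j=\varphi(\vartheta+e_j)$, where $\varphi$ is odd and 1-Lipschitz. Put $\widetilde\Phi:=\vartheta+J^{-1}\sum_je_j$. Let $\epsilon(R_0)$ denote a quantity that tends to zero as $R_0\to\infty$, uniformly over $|\vartheta|\le1$. Given $\vartheta$, the i.i.d. differences $\mu_j-\vartheta-e_j$ have variance at most $\epsilon(R_0)$. Their mean is an odd function of $\vartheta$ with derivative $-\Pr(|\widetilde Y_{ij}|>R_0\mid\vartheta)$, so its absolute value is at most $|\vartheta|\epsilon(R_0)$. Since $\bar B\le J$, we can choose $R_0$, given $\delta$ and $\ell_0$, so that
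$$
\Pr\big(\sqrt{\bar B}\,|\Phi-\widetilde\Phi|>\delta\big)\le\delta. \tag{C.2}
$$

*Two assignments.* For a sample in $\mathcal E$, assignment $0$ gives every label to a different annotator. Assignment $1$ arranges the sampled documents in a cycle and uses the $N$ adjacent pairs as bundles. Outside $\mathcal E$, we always give every label to a different annotator.

Let $p_k$ be the coverage probability of the interval in the theorem under assignment $k$, given the sample and $(\vartheta,e)$. For each fixed population, choosing the assignment with the smaller $p_k$ is a rule satisfying **(D2)**. Because $\check\Phi$ is rule-blind, its coverage under this rule is the average of $\min\{p_0,p_1\}$ over samples. It therefore suffices to prove
$$
\mathbb E\min\{p_0,p_1\}\le1-\alpha-2\delta. \tag{C.3}
$$
Indeed, some population satisfying **(M2)** then has coverage at most $1-\alpha-\delta$.

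*A Gaussian comparison.* Condition on a sample in $\mathcal E$. Under assignment $k$, let $\bar Y$ be the mean of the $2N$ latent labels, and write
$$
X_k:=\sqrt{\bar B}(\bar Y-\widetilde\Phi)=S+M_k,\qquad D_k:=\sqrt{\bar B}(\check\Phi-\bar Y).
$$
Here $S$ is $\sqrt{\bar B}$ times the difference between the sample and corpus means of the $e_j$, and $M_k$ collects the annotator effects and shocks. They are independent centered normal variables with variances
$$
s^2=\bar B\Big(\frac1N-\frac1J\Big)=2(1-\pi)+o(1),\qquad v_k=\frac{(2+k)\bar B}{2N}=2+k+o(1).
$$

Since $|\varphi(x)|\le|x|$, we have $\|y\|^2\le s^2+o_p(1)$. Clipping is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\omega(A)\le|A|^2+|A|$ for every bundle $A$. Hence $V\le v_k+o(1)$.

Put $z_k:=z\sqrt{s^2+v_k}$ and
$$
\widetilde p_k:=\Pr\big(|D_k+X_k|\le z_k+C\delta\mid\mathcal S,\vartheta,e\big).
$$
Applying (3.2) to each of the two assignments, and using (C.2), gives
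$$
\mathbb E\min\{p_0,p_1\}\le\mathbb E\big[\mathbf 1_{\mathcal E}\min\{\widetilde p_0,\widetilde p_1\}\big]+2\delta+o(1). \tag{C.4}
$$

Under either assignment, every latent label has the same covariance with $X_k$ given $\vartheta$. Hence $X_k$ is independent of the differences between latent labels. Moreover, $\sqrt{\bar B}\,\bar Y$ is the uniform variable $\sqrt{\bar B}\vartheta$ shifted by a function of $(e,\theta,\varepsilon)$ whose expected absolute value is at most $C$. Replacing $\sqrt{\bar B}\,\bar Y$ by an independent uniform variable on $[-\ell_0,\ell_0]$ therefore changes its joint law with $(e,\theta,\varepsilon)$ by at most $C/\ell_0$ in total variation.

The variable $D_k$ depends only on $\bar Y$, the label differences and independent randomization. It follows that $(D_k,X_k)$ is within $C/\ell_0$ in total variation of a pair $(D_k',X_k)$ with independent components.

*The two assignments cannot both be accommodated.* Still conditioning on the sample, put
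$$
\nu:=\max_k\mathbb E\min\{|D_k'|,1\},\qquad \epsilon_0:=\delta+1/\ell_0 .
$$
Shifting a centered normal interval by $x$ lowers its probability by at least $c\min\{x^2,1\}$. Jensen's inequality therefore gives
$$
\mathbb E\min\{\widetilde p_0,\widetilde p_1\}\le\min_k\mathbb E\widetilde p_k\le1-\alpha-c\nu^2+C\epsilon_0. \tag{C.5}
$$

On the other hand, let $H_k:=H(S,v_k,s^2)=\Pr(|X_k|\le z_k\mid\mathcal S,\vartheta,e)$. The events defining $\widetilde p_k$ and $H_k$ can differ only if $\big||X_k|-z_k\big|\le|D_k|+C\delta$. Since $X_k$ has bounded density, $\mathbb E|\widetilde p_k-H_k|\le C\nu+C\epsilon_0$.

Both $H_0$ and $H_1$ have mean $1-\alpha$. Also $H(0,v_0,s^2)-H(0,v_1,s^2)\ge c$, so $H_0-H_1\ge c$ when $S$ lies in a fixed neighborhood of zero. Thus $\mathbb E\min\{H_0,H_1\}=1-\alpha-\tfrac12\mathbb E|H_0-H_1|\le1-\alpha-c$, and
$$
\mathbb E\min\{\widetilde p_0,\widetilde p_1\}\le1-\alpha-c+C\nu+C\epsilon_0. \tag{C.6}
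$$

Whatever the value of $\nu$, one of (C.5) and (C.6) gives the bound $1-\alpha-c_1+C\epsilon_0$, with $c_1>0$ depending only on $\alpha$. Choose $\delta$ small and $\ell_0$ large enough that $C\epsilon_0+5\delta\le c_1$. Then choose $R_0$ as in (C.2), and finally $C_0$. Averaging over samples and applying (C.4) proves (C.3) for all sufficiently large $\bar B$. □
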